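\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{counterexample}{Counterexample}[section]
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Reversals of relative ageing between two finite mixtures with inverted-Kumaraswamy distributed components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider two finite mixtures of inverted-Kumaraswamy distributions with a common first shape parameter, and with $n\ge2$ and $k\ge2$ distinct values of the second. Bhakta, Kundu, Kayal and Alizadeh (2023) state that the ratio of the reversed hazard rates is decreasing if the range of the first set of values is at most the smallest gap in the second set. We show that, apart from one boundary case, this fails for every choice of mixing proportions. What the gap condition does imply is that the ratio has at most $2k-2$ turning points, whatever $n$ is, and this bound is attained. The constant in the condition is sharp: if the range may be $\rho>1$ times the smallest gap, then $2k$ turning points occur for every $n\ge3$. For large $n$, the maximal number of turning points is bounded below by a partition number, which for $\rho=k$ is $\exp\{(\pi\sqrt{2/3}+o(1))\sqrt k\}$. Finally, allowing both shape parameters to vary, we determine exactly when the ageing faster order in the reversed hazard rate holds for all mixing proportions.
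\end{abstract}

\section{Introduction}\label{s1}
A finite mixture model (FMM) describes a population made of several homogeneous groups, such as items from different production lines or patients from different risk classes \citep{MP}. When two such populations are compared, one may ask which lives longer, and also which ages faster. The second question concerns the monotonicity of a ratio of hazard rates \citep{SD} or of reversed hazard rates \citep{RGI}. Each turning point of the ratio is a reversal of relative ageing.

Several authors have given sufficient conditions for such a ratio to be monotone. \citet{LL} treated series and parallel systems, and \citet{HM} treated coherent systems. \citet{KIZ} and \citet{MF} studied frailty and resilience models. \citet{BGSK} compared FMMs with exponentiated location-scale components, and gave numerical examples in which the ratio of reversed hazard rates is not monotone. In another direction, \citet{BPT} used total positivity to study the crossings of mixture distributions.

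The inverted-Kumaraswamy distribution $\mathcal{IK}(\alpha,\beta)$ of \citet{AEA} has distribution function
\[
F(x;\alpha,\beta)=\bigl(1-(1+x)^{-\alpha}\bigr)^{\beta},\qquad x>0,\ \alpha>0,\ \beta>0.
\]
\citet{BKKA} obtained a number of ordering results for FMMs with these components. Their Theorem 3.10 (we follow the numbering of the arXiv version) concerns two mixtures with a common $\alpha$ and with shape vectors $\boldsymbol\beta$ and $\boldsymbol\beta^*$. It states that the ratio of the reversed hazard rates is decreasing, for all mixing proportions, under the \emph{gap condition}
\begin{equation}\label{gap}
\max_{i\ne j}|\beta_i-\beta_j|\le\min_{i\ne j}|\beta_i^*-\beta_j^*|.
\end{equation}

This paper asks how much can be deduced from \eqref{gap}, and how far it can be relaxed. Suppose that $\boldsymbol\beta$ and $\boldsymbol\beta^*$ take $n\ge2$ and $k\ge2$ distinct values. The main contributions are as follows.
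\begin{itemize}
\item Except in one boundary case, the stated conclusion is false for all mixing proportions. However, \eqref{gap} limits the number of reversals to $2k-2$. Outside the boundary case, every pair of shape vectors satisfying \eqref{gap} attains this number for suitable proportions (Theorem \ref{t1}).
\item If the right side of \eqref{gap} is multiplied by any $\rho>1$, the bound $2k-2$ fails for $n\ge3$. For $\rho=k$ and large $n$, the number of reversals can exceed any fixed power of $k$ (Theorems \ref{t2} and \ref{t3}, Corollary \ref{c1}).
\item When both shape parameters vary, we give a necessary and sufficient condition for the order to hold for all mixing proportions (Theorem \ref{t4}). It forces $\boldsymbol\beta$ to be constant, and it does not involve $\boldsymbol\beta^*$.
\end{itemize}
We know of no earlier correction of the statement above, and of no earlier sharp count of these reversals. Our upper bounds use a monotonicity rule for ratios of a known type; see \citet{KVZ} and the work surveyed there. The construction in Theorem \ref{t2} creates zeros by successively smaller perturbations, a device familiar from the work of \citet{Bautin} on limit cycles.

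Section \ref{s2} contains definitions and two lemmas. Section \ref{s3} gives the model, the results and some examples, and Section \ref{s4} lists what remains open. The longer proofs are in the Appendix. Throughout, ``decreasing'' means nonincreasing, and all mixing proportions are positive.

\section{Definitions and preliminary results}\label{s2}
Let $U$ and $V$ be lifetimes with reversed hazard rates $\tilde r_U=F_U'/F_U$ and $\tilde r_V=F_V'/F_V$. Put
\[
H(x)=\tilde r_U(x)/\tilde r_V(x),\qquad x>0.
\]

\begin{definition}
We write $U\le_{R-rh}V$, the ageing faster order in the reversed hazard rate, if $H$ is decreasing. A \emph{turning point} of $H$ is a point at which $H'$ changes sign.
\end{definition}

All ratios in this paper are real analytic. Thus $H$ has at least $r$ turning points if and only if $H'$ takes nonzero values of alternating sign at some $r+1$ points. This property survives small changes of the parameters, and we use this fact repeatedly.

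Let $S(\cdot)$ denote the number of sign changes in a finite sequence, with zeros ignored. The first lemma is the rule mentioned in the Introduction. Its unimodal case is contained in Theorem 2.5 of \citet{KVZ}, who also point to extensions to several turning points. We claim no novelty for it, but we prove it in the form needed here.

\begin{lemma}\label{l1}
Let $\nu_1<\dots<\nu_M$, let $w_1,\dots,w_M>0$, and let $c_1,\dots,c_M$ be real and not all equal. Then the derivative of
\[
Q(s)=\frac{\sum_i c_iw_ie^{\nu_is}}{\sum_i w_ie^{\nu_is}}
\]
has at most $S(c_2-c_1,\dots,c_M-c_{M-1})$ real zeros.
\end{lemma}
\begin{proof}See Appendix.\end{proof}

A \emph{positive sum} is a function $f(s)=\sum_{i=1}^np_ie^{a_is}$ with $p_i>0$ and $0<a_1<\dots<a_n$. Define
\begin{equation}\label{D}
m_f=\frac{f'}{f},\qquad
D_f=\frac{m_f'}{m_f}=\frac{\sum_{i<j}p_ip_j(a_j-a_i)^2e^{(a_i+a_j)s}}{f(s)f'(s)}.
\end{equation}
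Neither function changes when $f$ is multiplied by a positive constant.

\begin{lemma}\label{l2}
Let $f$ be a positive sum as above.
\begin{itemize}
\item[(i)] If $n=1$, then $D_f=0$. If $n\ge2$, then $D_f>0$, and there are constants $C_-,C_+>0$ such that
\[
D_f(s)\sim C_-e^{(a_2-a_1)s}\quad(s\to-\infty),\qquad
D_f(s)\sim C_+e^{-(a_n-a_{n-1})s}\quad(s\to+\infty).
\]
\item[(ii)] Let $b>a_n$ and $f_\sigma(s)=f(s)+p_ne^{a_n\sigma}e^{b(s-\sigma)}$. As $\sigma\to+\infty$, we have $D_{f_\sigma}(s)\to D_f(s)$ for each fixed $s$, while $D_{f_\sigma}(\sigma)$ tends to a positive limit. The same holds as $\sigma\to-\infty$ if $0<b<a_1$ and $f_\sigma(s)=f(s)+p_1e^{a_1\sigma}e^{b(s-\sigma)}$.
\end{itemize}
\end{lemma}
\begin{proof}
For (i), keep the dominant terms in \eqref{D}. In (ii), the coefficient of the new term tends to zero, which gives the first claim. At $s=\sigma$, the new term equals the term with exponent $a$, where $a=a_n$ or $a=a_1$ respectively, and all other terms are negligible in the limit. Hence $D_{f_\sigma}(\sigma)\to(b-a)^2/(2(a+b))>0$.
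\end{proof}

\section{The model and the main results}\label{s3}
Let $U$ and $V$ have the distribution functions
\begin{equation}\label{model}
F_U(x)=\sum_{i=1}^np_iF(x;\alpha_i,\beta_i),\qquad
F_V(x)=\sum_{j=1}^kp_j^*F(x;\alpha_j^*,\beta_j^*).
\end{equation}
The numbers of components need not be equal. In the first two subsections we use the setting of Theorem 3.10 of \citet{BKKA}, with identical components merged.

\begin{assumption}\label{a1}
All the $\alpha_i$ and $\alpha_j^*$ equal one number $\alpha$. Also $n,k\ge2$, $\beta_1<\dots<\beta_n$ and $\beta_1^*<\dots<\beta_k^*$. We write $\delta=\min_j(\beta_{j+1}^*-\beta_j^*)$.
\end{assumption}

The map $s=\log(1-(1+x)^{-\alpha})$ has positive derivative and takes $(0,\infty)$ onto $(-\infty,0)$. Under Assumption \ref{a1}, $F_U(x)=f(s)$ and $F_V(x)=g(s)$, where
\[
f(s)=\sum_ip_ie^{\beta_is},\qquad g(s)=\sum_jp_j^*e^{\beta_j^*s}.
\]
Therefore $H(x)=h(s)$, where
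\begin{equation}\label{h}
h=\frac{m_f}{m_g}
=\frac{\sum_{i,j}\beta_i\,p_ip_j^*e^{(\beta_i+\beta_j^*)s}}{\sum_{i,j}\beta_j^*\,p_ip_j^*e^{(\beta_i+\beta_j^*)s}},
\qquad \frac{h'}{h}=D_f-D_g .
\end{equation}
These formulas make sense for all real $s$. Replacing $p_i$ by $p_ie^{\beta_i\sigma}$ and $p_j^*$ by $p_j^*e^{\beta_j^*\sigma}$, and then normalizing, turns $h(s)$ into $h(s+\sigma)$. We call this a \emph{shift}. When both sets of proportions are free, a shift moves any finite set of turning points into $(-\infty,0)$.

\subsection{Relative ageing under the gap condition}\label{s31}
Condition \eqref{gap} now reads $\beta_n-\beta_1\le\delta$. It implies $\beta_2-\beta_1<\delta$, except in the boundary case where $n=2$ and $\beta_2-\beta_1=\delta$.

\begin{theorem}\label{t1}
Under Assumption \ref{a1}, let $\beta_n-\beta_1\le\delta$.
\begin{itemize}
\item[(i)] For all $\boldsymbol p$ and $\boldsymbol p^*$, the ratio $H$ has at most $2k-2$ turning points.
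\end{itemize}
Suppose in addition that $\beta_2-\beta_1<\delta$.
\begin{itemize}
\item[(ii)] For all $\boldsymbol p$ and $\boldsymbol p^*$, the ratio $H$ is strictly increasing on some interval $(0,x_0)$. In particular, $U\le_{R-rh}V$ fails.
\item[(iii)] For every $\boldsymbol p$ there is a $\boldsymbol p^*$ for which $H$ has exactly $2k-2$ turning points. Each of the numbers $0,1,\dots,2k-3$ also occurs for suitable $\boldsymbol p$ and $\boldsymbol p^*$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix.\end{proof}

Part (ii) contradicts Theorem 3.10 of \citet{BKKA}. The last step of their proof asserts that certain quantities $\Delta_{i,j,k,l}(x)$ are all nonpositive. Each of them is a positive multiple of $(\beta_i-\beta_j)-(\beta_k^*-\beta_l^*)$, which changes sign when $i,j$ and $k,l$ are both interchanged. The failure already occurs in their Example 3.6.

\begin{counterexample}\label{ce1}
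Take $\alpha=2$, $\boldsymbol\beta=(0.1,0.2,0.3)$, $\boldsymbol\beta^*=(0.5,1,2)$ and $\boldsymbol p=(0.1,0.3,0.6)$. Let $\boldsymbol p^*$ be proportional to $(1,A,B)$. With $z=(1-(1+x)^{-2})^{1/10}$,
\begin{equation}\label{ex}
5H=\frac{1+6z+18z^2}{1+3z+6z^2}\cdot\frac{1+Az^5+Bz^{15}}{1+2Az^5+4Bz^{15}} .
\end{equation}
The cited example has $\boldsymbol p^*=(0.2,0.3,0.5)$, that is, $A=1.5$ and $B=2.5$. Then $H(0+)=0.2$, while $H\approx0.407$ at $z=1/2$. So the ratio more than doubles. The point $z=1/2$ corresponds to $x\approx0.0005$, which makes the rise easy to miss in a plot.
\end{counterexample}

The same shapes illustrate part (iii).

\begin{example}
Take $A=10^{10}$ and $B=10^{14}$ in \eqref{ex}. Rounded to three decimals, the values are
\[
\begin{array}{c|cccccc}
z&0+&0.001&0.03&0.2&0.6&1-\\\hline
5H&1.000&1.003&0.547&0.793&0.563&0.625
\end{array}
\]
Thus $H$ has four turning points, which is the maximum for $k=3$.
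\end{example}

The next example shows that all the swings can be large at once.

\begin{example}
Let $\boldsymbol\beta=(\varepsilon,1)$ with $0<\varepsilon<1$, let $\boldsymbol p=(1/2,1/2)$, and let $\beta_j^*=B^j$ with $B\ge2$. Then \eqref{gap} holds. Fix $L>2$ and put $s_j=(j-k)L$ for $0\le j\le k$. Choose $\boldsymbol p^*$ so that the $j$th and $(j+1)$th terms of $g$ are equal at $s_j$, for $1\le j<k$.

For $s\in(s_{j-1},s_j)$, the $l$th term of $g$ is at most $e^{-c|B^l-B^j|}$ times the $j$th, where $c=\min\{s-s_{j-1},s_j-s\}$. Hence, as $B\to\infty$ and $\varepsilon\to0$, we have $B^jh(s)\to e^s/(1+e^s)$. In the limit, $h$ rises by a factor of at least $e^{L-2}/2$ between $s_{j-1}+1$ and $s_j-1$. For $j<k$, it then falls by a factor of order $B$ between $s_j-1$ and $s_j+1$. So each of the $2k-1$ monotone stretches can change $H$ by more than any prescribed factor.
\end{example}

\subsection{Relative ageing when the gap condition is relaxed}\label{s32}
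Once the range of $\boldsymbol\beta$ exceeds the gaps of $\boldsymbol\beta^*$, the additive structure of $\boldsymbol\beta^*$ becomes relevant. Let
\begin{equation}\label{gamma}
0=\gamma_0<\gamma_1<\gamma_2<\cdots
\end{equation}
be the distinct numbers of the form $\sum_{j=2}^ky_j(\beta_j^*-\beta_1^*)$ with nonnegative integers $y_j$. The maximum of $\kappa$ independent copies of $V$ has reversed hazard rate $\kappa\tilde r_V$. It is again an $\mathcal{IK}$ mixture, and its shapes are among the numbers $\kappa\beta_1^*+\gamma_l$. The idea is to let $U$ imitate the first few components of this larger mixture. This leads to an exact count.

\begin{theorem}\label{t2}
Under Assumption \ref{a1}, fix $V$, including its mixing proportions. Let $\Delta>0$, and let $N$ be the number of terms of \eqref{gamma} that are smaller than $\Delta$. Let $\kappa$ be an integer with $\kappa(\beta_2^*-\beta_1^*)\ge\gamma_N$. Among all finite mixtures $U$ with shapes in $[\kappa\beta_1^*,\kappa\beta_1^*+\Delta)$, the largest number of sign changes of $H-\kappa$ is exactly $2N-1$. It is attained by a mixture with $N+1$ components, for which $H$ has at least $2N-1$ turning points.
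\end{theorem}
\begin{proof}See Appendix.\end{proof}

For $\rho>0$, let $T(n,k,\rho)$ be the largest number of turning points of $H$ over all pairs of mixtures that satisfy Assumption \ref{a1} and
\[
\beta_n-\beta_1\le\rho\,\delta .
\]
Thus \eqref{gap} is the case $\rho=1$. For an integer $\ell\ge2$, let $P_\ell(\rho)$ be the number of vectors $(y_1,\dots,y_{\ell-1})$ of nonnegative integers with
\[
y_1+2y_2+\dots+(\ell-1)y_{\ell-1}<\rho .
\]
Equivalently, $P_\ell(\rho)$ counts the partitions of the integers below $\rho$ into parts smaller than $\ell$.

\begin{theorem}\label{t3}
For all $n,k\ge2$, all $\rho>0$ and all $\ell\in\{2,\dots,k\}$,
\[
2\min\{n-1,P_\ell(\rho)\}+2(k-\ell)\le T(n,k,\rho)\le nk-2 .
\]
\end{theorem}
\begin{proof}See Appendix.\end{proof}

Let $\pi_m$ be the number of partitions of $m$. By the theorem of \citet{HR}, $\log\pi_m\sim\pi\sqrt{2m/3}$.

\begin{corollary}\label{c1}
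Let $n,k\ge2$.
\begin{itemize}
\item[(i)] If $\rho\le1$, then $T(n,k,\rho)=2k-2$. If $\rho>1$ and $n\ge3$, then $T(n,k,\rho)\ge2k$.
\item[(ii)] If $\rho>n-2$, then $T(n,k,\rho)\ge2n+2k-6$, with equality when $n=2$ or $k=2$.
\item[(iii)] If $n>P_k(\rho)$, then $T(n,k,\rho)\ge2\rho^{k-1}/((k-1)!)^2$.
\item[(iv)] If $n>\pi_{k-1}$, then $T(n,k,k)\ge2\pi_{k-1}=\exp\{(\pi\sqrt{2/3}+o(1))\sqrt k\}$ as $k\to\infty$.
\item[(v)] There is a sequence $\rho_n=O(\log^2n)$ such that $T(n,n,\rho_n)\ge4n-O(\log^2n)$.
\end{itemize}
\end{corollary}
\begin{proof}
For (i) and (ii), take $\ell=2$ in Theorem \ref{t3} and note that $P_2(\rho)=\lceil\rho\rceil$. The upper bound in (i) is Theorem \ref{t1}(i).

For (iii) and (iv), take $\ell=k$. The simplex $\{y\ge0:\sum_{j<k}jy_j<\rho\}$ has volume $\rho^{k-1}/((k-1)!)^2$. Rounding down the coordinates of any of its points gives a vector counted by $P_k(\rho)$, so $P_k(\rho)$ is at least this volume. Also $P_k(k)\ge\pi_{k-1}$.

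For (v), let $\rho_n=\ell$ be the least integer $\ell\ge2$ with $\pi_{\ell-1}\ge n-1$. Then $\ell=O(\log^2n)$, and for large $n$ Theorem \ref{t3} gives $T(n,n,\ell)\ge4n-2\ell-2$.
\end{proof}

By part (i), for $n\ge3$ the constant $1$ in \eqref{gap} is exactly the threshold for the bound $2k-2$. By part (iv), no bound that is polynomial in $k$ and $\rho$ and independent of $n$ can hold beyond that threshold. Part (v) concerns equal numbers of components, as in \citet{BKKA}. There, relaxing \eqref{gap} by a factor $O(\log^2n)$ asymptotically at least doubles the number of reversals.

\subsection{Ordering for all mixing proportions when both shapes vary}\label{s33}
Theorems 3.10--3.12 of \citet{BKKA} place conditions on the shapes alone. We now find the best possible statement of this kind for the ageing faster order. Drop Assumption \ref{a1}, and allow any $n,k\ge1$ in \eqref{model}. For $a,t>0$, put
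\[
\lambda_a(t)=\frac{a}{e^{at}-1},\qquad \mu_a(t)=a+\lambda_a(t),
\]
and let
\[
A=\max_j\alpha_j^*,\qquad C_i(t)=\lambda_{\alpha_i}(t)\bigl(\mu_{\alpha_i}(t)-\mu_A(t)\bigr).
\]

\begin{theorem}\label{t4}
In the model \eqref{model}, $U\le_{R-rh}V$ holds for all $\boldsymbol p$ and $\boldsymbol p^*$ if and only if the following three conditions hold:
\begin{itemize}
\item[(a)] $\min_i\alpha_i\ge A$;
\item[(b)] $\beta_1,\dots,\beta_n$ have a common value $\beta$;
\item[(c)] $\sqrt\beta\,|\lambda_{\alpha_i}(t)-\lambda_{\alpha_j}(t)|\le\sqrt{C_i(t)}+\sqrt{C_j(t)}$ for all $i,j$ and all $t>0$.
\end{itemize}
Given (b), conditions (a) and (c) both follow from
\begin{equation}\label{newgap}
\beta\,\bigl(\max_i\alpha_i-\min_i\alpha_i\bigr)\le\min_i\alpha_i-A .
\end{equation}
\end{theorem}
\begin{proof}See Appendix.\end{proof}

Hence no condition on the shapes alone can repair Theorem 3.10 of \citet{BKKA} while $\boldsymbol\beta$ is heterogeneous. A valid gap condition does exist, namely \eqref{newgap}, but it concerns the other shape parameter.

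\begin{example}
Let $U$ be any mixture of $\mathcal{IK}(3,1/2)$, $\mathcal{IK}(4,1/2)$ and $\mathcal{IK}(5,1/2)$. By \eqref{newgap}, $U\le_{R-rh}V$ for every finite $\mathcal{IK}$ mixture $V$ with $\max_j\alpha_j^*\le2$.
\end{example}

\section{Concluding remarks}\label{s4}
The gap condition \eqref{gap} does not order two heterogeneous mixtures, but it controls exactly how often their relative ageing can reverse. Subsections \ref{s31} and \ref{s32} use the $\mathcal{IK}$ form only through the change of variable $s$. They therefore apply to mixtures $\sum_ip_iF_0^{\beta_i}$ over any baseline $F_0$ with a continuous positive density on $(0,\infty)$. With $s=\log(1-F_0)$, the counts also apply to the hazard ratio of two discrete frailty models with a common baseline. In that case time runs in the opposite direction.

Two questions remain open. First, for $n,k\ge3$ and unrestricted shapes, we have only placed the maximal number of turning points between $2n+2k-6$ and $nk-2$. Second, for $\rho>1$ we have not shown that $\sup_nT(n,k,\rho)$ is finite. Theorem \ref{t2} shows that the count $2N-1$ is exact for the crossings considered there, but it gives no upper bound on the number of turning points.

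\appendix
\section*{Appendix}

\begin{proof}[\bf Proof of Lemma \ref{l1}]
Let $W$ denote the Wronskian. We use the following classical fact \citep[Chapter XI]{KS}. If $u_1,\dots,u_r$ are smooth and $W(u_1,\dots,u_j)>0$ on $\mathbb R$ for $j=1,\dots,r$, then every nontrivial linear combination of them has at most $r-1$ real zeros.

Put $E=\sum_lw_le^{\nu_ls}$ and $K_i=E^{-1}\sum_{l>i}w_le^{\nu_ls}$ for $1\le i<M$. Summation by parts gives
\[
Q'=\sum_{i<M}(c_{i+1}-c_i)K_i' .
\]
Fix $i_1<\dots<i_j$. Cutting the sum $E$ after the terms $i_1,\dots,i_j$ splits it into nonempty consecutive blocks $E_0,\dots,E_j$. We have $E=E_0+\dots+E_j$ and $EK_{i_a}=E_a+\dots+E_j$. Hence
\[
W(K_{i_1}',\dots,K_{i_j}')=W(1,K_{i_1},\dots,K_{i_j})=E^{-(j+1)}W(E_0,\dots,E_j).
\]
By multilinearity, the last Wronskian is a positive combination of Wronskians of exponentials with increasing exponents. Each of these is an exponential times a positive Vandermonde determinant. So $W(K_{i_1}',\dots,K_{i_j}')>0$.

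Let $r-1=S(c_2-c_1,\dots,c_M-c_{M-1})$. Split the indices $i$ with $c_{i+1}\ne c_i$ into $r$ consecutive groups on which $c_{i+1}-c_i$ has constant sign. Let $u_a$ be the sum of $|c_{i+1}-c_i|K_i'$ over the $a$th group. By multilinearity again, $W(u_1,\dots,u_j)>0$ for all $j\le r$. Since $Q'=\pm(u_1-u_2+u_3-\cdots)$, it has at most $r-1$ zeros.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t1}]
(i) Suppose first that $\beta_n-\beta_1<\delta$. By \eqref{h}, $h$ has the form in Lemma \ref{l1}, with exponents $\beta_i+\beta_j^*$, weights $\beta_j^*p_ip_j^*$ and values $\beta_i/\beta_j^*$. Since $\beta_n+\beta_j^*<\beta_1+\beta_{j+1}^*$, the values in order of increasing exponent are
\[
\frac{\beta_1}{\beta_1^*},\dots,\frac{\beta_n}{\beta_1^*};\quad
\frac{\beta_1}{\beta_2^*},\dots,\frac{\beta_n}{\beta_2^*};\quad\dots;\quad
\frac{\beta_1}{\beta_k^*},\dots,\frac{\beta_n}{\beta_k^*}.
\]
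This sequence rises within each of the $k$ blocks and falls from each block to the next. Its differences have $2k-2$ sign changes, so $h$ has at most $2k-2$ turning points on $\mathbb R$.

If $\beta_n-\beta_1=\delta$, replace $\boldsymbol\beta^*$ by $(1+\varepsilon)\boldsymbol\beta^*$. Any $2k-1$ turning points would survive for small $\varepsilon>0$, contradicting the case just proved.

(ii) We have $\beta_2-\beta_1<\beta_2^*-\beta_1^*$. By Lemma \ref{l2}(i), $D_f/D_g\to\infty$ as $s\to-\infty$. By \eqref{h}, $h'>0$ near $-\infty$, that is, $H'>0$ near $x=0$.

(iii) Keep $f$ fixed and build $g$ one term at a time, starting from $g=e^{\beta_k^*s}$. Mark the point $s=-1$, where $D_f>0=D_g$.

Suppose that $g$ has the exponents $\beta_{j+1}^*,\dots,\beta_k^*$, and that $D_f-D_g$ alternates in sign at the marked points and is positive at the leftmost one. Add a term with exponent $\beta_j^*$ as in Lemma \ref{l2}(ii), with $\sigma$ far to the left of all marked points. For $\sigma$ negative enough, the signs at the marked points do not change. Also $D_f(\sigma)<D_g(\sigma)$ for the new $g$, because $D_f(\sigma)\to0$ while $D_g(\sigma)$ has a positive limit. Fix such a $\sigma$. Since $\beta_2-\beta_1<\beta_{j+1}^*-\beta_j^*$, Lemma \ref{l2}(i) gives a point to the left of $\sigma$ where $D_f>D_g$. Mark both new points.

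After $k-1$ steps, $h'$ alternates in sign at $2k-1$ negative points. Normalize the coefficients of $g$ to obtain $\boldsymbol p^*$. By (i), $H$ has exactly $2k-2$ turning points. For $0\le r<2k-2$, a shift that leaves exactly the first $r$ of them in $(-\infty,0)$ gives exactly $r$ turning points.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t2}]
Put $G=g^\kappa$ and $\nu_l=\kappa\beta_1^*+\gamma_l$. Expanding the power gives a finite sum
\[
G(s)=\sum_{l\ge0}A_le^{\nu_ls},\qquad A_l\ge0 .
\]
For $l\le N$, the number $\gamma_l$ is a sum of at most $\gamma_N/(\beta_2^*-\beta_1^*)\le\kappa$ of the differences $\beta_j^*-\beta_1^*$, $j\ge2$. Hence $A_0,\dots,A_N>0$. Since $m_G=\kappa m_g$, the function $h-\kappa=(m_f-m_G)/m_g$ has the sign of $(f/G)'$.

\emph{Upper bound.} Let the exponents of $f$ lie in $[\nu_0,\nu_0+\Delta)$. Apply Lemma \ref{l1} to $Q=f/(f+G)$, whose derivative has the sign of $h-\kappa$. The values $c_i$ lie in $[0,1]$. They equal $1$ at exponents absent from $G$, and $0$ at exponents absent from $f$. They are not all equal, because $\nu_N$ occurs only in $G$.

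Each change from $-$ to $+$ in the differences of the $c_i$ corresponds to a run of equal values with a larger value on both sides. Such a run has value less than $1$, so its exponents occur in $G$. It does not contain the first exponent $\nu_0$. It is followed by an exponent of $f$, so it lies below $\nu_0+\Delta$. Thus it contains one of $\nu_1,\dots,\nu_{N-1}$. There are therefore at most $N-1$ changes from $-$ to $+$, and at most $2N-1$ sign changes in all.

\emph{Construction.} Suppose that the term of $f-G$ with the lowest exponent is $ce^{\nu s}$, where $c\ne0$ and $\nu>\nu_0$. Then
\begin{equation}\label{low}
(f/G)'(s)\sim cA_0^{-1}(\nu-\nu_0)e^{(\nu-\nu_0)s}\qquad(s\to-\infty).
\end{equation}
So $h-\kappa$ has the sign of $c$ near $-\infty$.

Start from $f=\sum_{l<N}A_le^{\nu_ls}$. The lowest term of $f-G$ is $-A_Ne^{\nu_Ns}$, so we can choose $s_0<0$ with $h(s_0)<\kappa$. We now modify $f$ in $2N-1$ steps.
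\begin{enumerate}
\item Fix $\eta$ with $0<\eta<\Delta-\gamma_{N-1}$, and add the term $\varepsilon e^{(\nu_{N-1}+\eta)s}$ with $\varepsilon>0$. Since $\Delta\le\gamma_N$, this is now the lowest term of $f-G$, and it is positive.
\item For $l=N-1,N-2,\dots,1$ in turn, carry out two steps.
\begin{enumerate}
\item Decrease the coefficient of $e^{\nu_ls}$ in $f$ slightly, keeping it positive. The lowest term of $f-G$ now has exponent $\nu_l$ and is negative.
\item Decrease the exponent of this term of $f$ slightly, keeping it above $\nu_{l-1}$. The displaced term is now the lowest term of $f-G$, and it is positive.
\end{enumerate}
\end{enumerate}
Each step is taken so small that the strict inequalities at the points already chosen remain true. After the $i$th step, \eqref{low} provides a point $s_i<s_{i-1}$ at which $h-\kappa$ has the sign $(-1)^{i+1}$.

The final $f$ is a positive sum with $N+1$ exponents in $[\nu_0,\nu_0+\Delta)$. After normalization it defines a mixture $U$. The function $h-\kappa$ alternates in sign at $s_{2N-1}<\dots<s_0<0$, so it has $2N-1$ sign changes.

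Finally, $h(-\infty)=\nu_0/\beta_1^*=\kappa<h(s_{2N-1})$. Apply the mean value theorem on $(-\infty,s_{2N-1})$ and on the $2N-1$ intervals between consecutive $s_i$. This gives $2N$ points at which $h'$ has the signs
\begin{equation}\label{pattern}
+,-,+,-,\dots,+,-
\end{equation}
from left to right. Hence there are at least $2N-1$ turning points.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t3}]
\emph{Upper bound.} Merge terms with equal exponents in \eqref{h}. At most $nk$ exponents remain. Either $h$ is constant, or Lemma \ref{l1} bounds the number of zeros of $h'$ by $nk-2$.

\emph{Lower bound.} Let $N=\min\{n-1,P_\ell(\rho)\}\ge1$. Choose $\beta_1^*=1$, and choose the gaps $\beta_{j+1}^*-\beta_j^*$ to be slightly larger than $1$ and linearly independent over $\mathbb Q$. Then $\delta>1$. For the vectors $y$ counted by $P_\ell(\rho)$, the numbers
\[
\sum_{j=1}^{\ell-1}y_j(\beta_{j+1}^*-\beta_1^*)
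\]
are distinct. They are all smaller than $\rho$ if the gaps are close enough to $1$.

Put $g=\sum_{j\le\ell}e^{\beta_j^*s}$, and form the sequence \eqref{gamma} from these $\ell$ exponents. Then $\gamma_{N-1}<\rho$. Apply the construction of Theorem \ref{t2} to $g$, with $\Delta=\min\{\rho,\gamma_N\}$ and a large integer $\kappa$. We obtain a positive sum $f$ with $N+1$ exponents, whose range is less than $\rho<\rho\delta$, and $2N$ marked points with the sign pattern \eqref{pattern}. In that construction, $\eta$ and the displacements can be as small as we wish. So we may assume that the two largest exponents of $f$ differ by less than $1$.

Every gap of $\boldsymbol\beta^*$ exceeds $1$. By Lemma \ref{l2}(i), $D_f>D_g$ for all large $s$. Mark one such point to the right of the others. Now $h'$ alternates in sign at $2N+1$ points and is positive at the last one.

Next add terms with exponents $\beta_{\ell+1}^*,\dots,\beta_k^*$ to $g$, one at a time, as in Lemma \ref{l2}(ii) with $\sigma$ large. Each addition preserves the signs at the marked points. It gives $D_f(\sigma)<D_g(\sigma)$, because $D_f(\sigma)\to0$. By Lemma \ref{l2}(i), we again have $D_f>D_g$ further to the right. So each addition gives two more sign changes, for a total of $2N+2(k-\ell)$.

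If $N+1<n$, add $n-N-1$ terms to $f$, with new exponents inside its range and with coefficients so small that the marked signs are preserved. A shift then moves all marked points into $(-\infty,0)$, and normalization gives the required mixtures.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t4}]
The function $\phi(y)=y/(e^y-1)$ is strictly decreasing on $(0,\infty)$, while $\phi(y)+y/2=(y/2)\coth(y/2)$ is increasing. Since $\lambda_a(t)=\phi(at)/t$, it follows that
\begin{equation}\label{lip}
-\tfrac12\le\partial_a\lambda_a(t)\le0,\qquad \tfrac12\le\partial_a\mu_a(t)\le1 .
\end{equation}

Use $t=\log(1+x)$ as the time variable. This does not affect the ratio of the reversed hazard rates. The $i$th component of $U$ has distribution function $F_i=(1-e^{-\alpha_it})^{\beta_i}$ and reversed hazard rate $r_i=\beta_i\lambda_{\alpha_i}$. Direct differentiation gives $r_i'=-r_i\mu_{\alpha_i}$. The mixture has reversed hazard rate $r=\sum_iw_ir_i$, where $w_i=p_iF_i/F_U$. Since $w_i'=w_i(r_i-r)$,
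\begin{equation}\label{rp}
\frac{r'}{r}=\frac{\Var_w(r_i)-\sum_iw_ir_i\mu_{\alpha_i}}{\sum_iw_ir_i},
\end{equation}
where $\Var_w(r_i)=\sum_iw_i(r_i-r)^2$. For fixed $t$, the vector $w$ ranges over the whole open simplex as $\boldsymbol p$ does.

Let $r^*$ be the reversed hazard rate of $V$. By \eqref{lip} and the analogue of \eqref{rp}, we have $(r^*)'/r^*\ge-\mu_A$. This bound is approached when the weight concentrates on a component with $\alpha_j^*=A$. Therefore the order holds for all $\boldsymbol p$ and $\boldsymbol p^*$ if and only if
\begin{equation}\label{crit}
\Var_w(r_i)\le\sum_iw_ir_i(\mu_{\alpha_i}-\mu_A)
\end{equation}
for all $t>0$ and all $w$ in the simplex. By continuity, we may take the closed simplex.

\emph{Necessity.} Taking $w$ to be a vertex gives $\mu_{\alpha_i}\ge\mu_A$, which is (a). In particular, $C_i\ge0$.

As $t\to0$, we have $tr_i\to\beta_i$, while $\mu_{\alpha_i}-\mu_A$ stays bounded by \eqref{lip}. Multiplying \eqref{crit} by $t^2$ and letting $t\to0$ gives $\Var_w(\beta_i)=0$ for every $w$. This is (b).

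Given (b), inequality \eqref{crit} becomes
\begin{equation}\label{crit2}
\beta\Var_w(\lambda_{\alpha_i})\le\sum_iw_iC_i .
\end{equation}
Put weights $v$ and $1-v$ on the indices $i$ and $j$. Then
\[
\beta(\lambda_{\alpha_i}-\lambda_{\alpha_j})^2\le\frac{C_i}{1-v}+\frac{C_j}{v},\qquad 0<v<1 .
\]
The infimum of the right side is $(\sqrt{C_i}+\sqrt{C_j})^2$, which gives (c).

\emph{Sufficiency.} Fix $t$. By (c), the closed intervals with centres $\sqrt\beta\,\lambda_{\alpha_i}$ and radii $\sqrt{C_i}$ intersect pairwise. Hence they have a common point $z$, and
\[
\beta\Var_w(\lambda_{\alpha_i})\le\sum_iw_i\bigl(\sqrt\beta\,\lambda_{\alpha_i}-z\bigr)^2\le\sum_iw_iC_i .
\]
This is \eqref{crit2}.

Finally, assume (b) and \eqref{newgap}. Then (a) is immediate. For $\alpha_i\le\alpha_j$, \eqref{lip} and \eqref{newgap} give
\[
\beta(\lambda_{\alpha_i}-\lambda_{\alpha_j})^2
\le\beta\lambda_{\alpha_i}\frac{\alpha_j-\alpha_i}{2}
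\le\lambda_{\alpha_i}\frac{\alpha_i-A}{2}\le C_i ,
\]
which implies (c).
\end{proof}

\end{document}
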